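# The price of dependent claims in sequential estimation of the pure premium under a policy limit

Claude

*Autonomous unpublished manuscript*

**Abstract** An actuary who samples claims until the pure premium is known to a pre-assigned accuracy usually assumes that the claims are iid. We determine how many additional claims are needed to protect that accuracy against dependence. We require a mean squared error of at most $b$ whenever the claims lie in $[0,1]$ and have a constant conditional mean. We measure the expected sample size when the claims happen to be iid, with variance $\sigma^2>0$, skewness $\gamma$ and kurtosis $\kappa$. As $b\to0$, the least excess over $\sigma^2/b$, in the local minimax sense and with randomization allowed, is $\{\frac12(\kappa-\gamma^2-1)+o(1)\}\log(1/b)$. For unbiased estimators, the factor $\frac12$ becomes $\frac32$. If the estimator is the sample mean and the distribution has at least three support points, the best stopping rule has excess $b^{-1/2+o(1)}$. In each case we prove a lower bound and construct a procedure that attains it.

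**Keywords** Bounded risk · Dependent claims · Lower bounds · Martingales · Nonparametric methods · Sequential methods

## 1 Introduction

An estimate of the pure premium is most useful when its error is under control. If claims are iid with known variance $\sigma^2$, the mean of $n^\star=\sigma^2/b$ claims has variance $b$. For unknown $\sigma^2$, Hu and Hong [8] stop at

$$N=\inf\{n\ge m: n\ge S_n^2/b\},\qquad S_n^2=n^{-1}\sum_{i\le n}(X_i-\bar X_n)^2,\tag{1}$$

and report $\bar X_N$. Under moment and pilot-size conditions, they prove that $\mathsf E(N)=n^\star+O(1)$ and $\mathsf V(\bar X_N)=b+o(b)$. Their purpose is to avoid model misspecification, and the one structural assumption they keep is that the claims are iid. The volatility of a portfolio, however, may change with its history even when its pure premium does not. In this paper we ask how much of their efficiency survives if the error must stay below $b$ under all such changes.

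For bounded claims we give three answers. Put $\nu=\kappa-\gamma^2-1$, which is positive unless the distribution has only two support points. The locally minimax excess sample size at an iid law is as follows.

| Estimator | Least value of $\mathsf E(N)-n^\star$ |
|---|---|
| Arbitrary | $\{\nu/2+o(1)\}\log n^\star$ |
| Unbiased | $\{3\nu/2+o(1)\}\log n^\star$ |
| Sample mean, any stopping rule ($\nu>0$) | $(n^\star)^{1/2+o(1)}$ |

Thus, when $\nu>0$, no procedure with this guarantee retains the bounded excess of [8] throughout a neighborhood. Changing only the stopping rule is far more expensive than also changing the estimator.

The closest second-order results concern iid data. Chow and Martinsek [5] show that rules such as (1) have bounded regret, Martinsek [13] expands the regret, and Woodroofe [16] studies local minimaxity. For autoregressive models, prescribed mean square accuracy is obtained in [3, 9]. Our model is that of Waudby-Smith and Ramdas [15]. In that model, Martinez-Taboada and Ramdas [12] show that fixed-sample confidence intervals need lose nothing to first order on iid data. These works do not determine the second-order cost of dependence.

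We borrow several devices. Spending a budget through predictable weights goes back to [3, 6]. Recomputing a plan from the remaining budget, with a logarithmic loss, is familiar in online allocation [4, 11]. Our coin toss is the "Russian roulette" of Monte Carlo methods (e.g., [14]). The lower bounds use the integration by parts behind the van Trees inequality [7].

Section 2 gives a motivating example and the setup. Section 3 presents the procedures and the lower bounds. Section 4 evaluates the constants, and Sect. 5 concludes. All theorems are proved in the Appendix.

## 2 Background

### 2.1 Why a new procedure?

Rule (1) can fail badly under changing volatility. Suppose that $m\to\infty$ and $m=o(1/b)$, as in [8]. Put $t_1=\lceil4bm^2\rceil$ and $t_2=\lfloor1/(8b)\rfloor$, so that $t_2/t_1\to\infty$. Fix $K>0$ and let $R_t$ be a simple symmetric random walk. Let $\tau$ be the first $t\in[t_1,t_2]$ with $R_t^2\ge Kt$, or $t_2$ if there is none. By Donsker's theorem and the law of the iterated logarithm at zero, such a $t$ exists with probability tending to one. The claims

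$$X_t=\tfrac12+\tfrac12(R_t-R_{t-1})\,\mathbb I(t\le\tau)$$

lie in $[0,1]$ and have conditional mean $1/2$.

With probability tending to one, $S_n^2>1/8\ge bn$ for $m\le n\le\tau$, so $N\ge\tau$. Also $N\le\lceil\sqrt{\tau/(4b)}\rceil$, because $nS_n^2\le\tau/4$ for all $n$. Hence $(\bar X_N-\frac12)^2=R_\tau^2/(4N^2)\ge\{K-o(1)\}b$ with probability tending to one. By symmetry, $\mathsf E(\bar X_N)=1/2$. Since $K$ is arbitrary, the worst-case value of $\mathsf V(\bar X_N)/b$ tends to infinity.

### 2.2 Validity and excess sample size

Without a bound on the claims, no uniform error guarantee is possible even for iid data [2, 10]. We therefore assume a policy limit and take it as the monetary unit. Let $\mathcal M$ be the set of laws of $[0,1]$-valued sequences such that, for some constant $\mu$,

$$\mathsf E(X_t\mid X_1,\dots,X_{t-1})=\mu\quad\text{for all }t.$$

A *procedure* consists of an almost surely finite stopping time $N\ge1$ and an estimator $T$ based on $X_1,\dots,X_N$. Both may use randomization independent of the claims. A procedure is *valid* if $\mathsf E(T-\mu)^2\le b$ throughout $\mathcal M$; this implies $\mathsf V(T)\le b$. It is *unbiased* if $\mathsf E(T)=\mu$ throughout $\mathcal M$.

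For iid claims from a nondegenerate distribution $F$ on $[0,1]$, put

$$Z_t=(X_t-\mu)/\sigma,\qquad\gamma=\mathsf E(Z_t^3),\qquad\kappa=\mathsf E(Z_t^4),\qquad\eta_t=Z_t^2-\gamma Z_t-1.$$

Then

$$\mathsf E(\eta_t)=\mathsf E(\eta_tZ_t)=0,\qquad\mathsf E(\eta_t^2)=\mathsf E(\eta_tZ_t^2)=\nu.\tag{2}$$

The *excess* and its local maximum are

$$\Delta(F)=\mathsf E_F(N)-\sigma^2/b,\qquad\Delta_\varepsilon(F)=\sup\{\Delta(G):|dG/dF-1|\le\varepsilon\},\quad0<\varepsilon<1.$$

## 3 Sequential estimation of the pure premium under dependence

### 3.1 The procedures

Put

$$\ell=\log(1/b),\quad\lambda=\log\ell,\quad M=\lceil b^{-1}\ell^{-1/2}\rceil,\quad q=\lceil b^{-1}\ell^{-3}\rceil,\quad p=\ell^{-4},\quad\rho=\sqrt{bp},\quad H=\lceil b^{-4}\rceil.$$

Let $k_t=t^{-1}\sum_{i\le t}(X_i-\bar X_t)^3$, with $\bar X_0=S_0^2=k_0=0$. Define

$$v_t=\max(S_t^2,1/\lambda),\qquad u_t=b/v_{(t-1)\wedge M},\qquad\Sigma_t(x)=\sum_{i\le t}(X_i-x).$$

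Note that $|k_t|\le v_t$. The first procedure opens with three blocks of $M$ claims. Let $\tilde A$ and $A$ be the means of the second and third blocks. An *opening* specifies weights $\omega_t(x)$ and a charge $C_0$ against the error budget.

**Opening I.** Take $\omega_t(x)=u_{t\vee(q+1)}$ and

$$C_0=\sum_{t\le3M}u_t^2(X_t-A)^2+\sum_{t\le q}(u_{t+1}^2-u_t^2)\,\Sigma_t(\tilde A)\,\Sigma_t(A).\tag{3}$$

**Opening II.** Let $\beta_t=bk_{t-1}/v_{t-1}^3$ in the first block, $\beta_t=-M^{-1}\sum_{i\le M}\beta_i$ in the second, and $\beta_t=0$ in the third. Take

$$\omega_t(x)=u_t+\beta_t(\bar X_{t-1}-x),\qquad C_0=\sum_{t\le3M}\omega_t(A)^2(X_t-A)^2.$$

In both cases $\mathcal E(x)=\sum_{t\le3M}\omega_t(x)(X_t-x)$ is affine in $x$; for Opening II this holds because $\sum\beta_t=0$. Define $T_0$ and $r_0$ by $x+\mathcal E(x)=T_0+r_0x$. The first two blocks determine $r_0$. Below, $r$ is the weight not yet assigned and $B$ is the remaining budget.

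**Algorithm 1: Weighted procedure**

1. Observe $3M$ claims. Set $T=T_0$, $r=r_0$, $B=b-b^2\sqrt\ell-C_0$, $v=v_M$ and $h=bk_M/v^2$.
2. While $r>b/p$ and $|B/(br)-1|\le1/2$, repeat the following.
   - If $r\le\rho$ and no coin has been tossed, draw $I\sim\text{Bernoulli}(p)$. Add $(1-I/p)rA$ to $T$, then multiply $r$ and $B$ by $I/p$.
   - Otherwise set $w=B/(rv)$, observe the next claim $X$, and update
   $$T\leftarrow T+wX,\qquad r\leftarrow r-w,\qquad B\leftarrow B-w^2(X-A)^2+hw(X-A).$$
3. If $r>0$, observe $\lceil r/b\rceil$ more claims and add $r$ times their mean to $T$. Return $T$.

The second procedure adds a margin and an alarm to rule (1).

**Algorithm 2: Sample mean procedure**

1. After each claim, compute $f_t=\max(S_t^2,1/\ell)/b+b^{-1/2}\ell^5$.
2. Raise an alarm at time $t$ if $|f_t-f_j|>\ell/(b\sqrt j)$ for some $1\le j<t$.
3. Let $\tau$ be the first $t$ at which $t\ge f_t$ or an alarm is raised. Set $N=H$ if an alarm is raised at $\tau$, and $N=\tau$ otherwise. Return $\bar X_N$.

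### 3.2 Properties and lower bounds

The first two theorems describe the algorithms. The next three show that their excess cannot be reduced. All limits are taken as $b\to0$.

**Theorem 3.1** *For all $b$ below an absolute constant, Algorithm 1 is valid and has $N\le2/b$ with either opening, and it is unbiased with Opening II. For each $\sigma_0>0$, uniformly over $F$ on $[0,1]$ with $\sigma\ge\sigma_0$,*

$$\Delta(F)\le\{\nu/2+o(1)\}\ell\ \text{ with Opening I},\qquad\Delta(F)\le\{3\nu/2+o(1)\}\ell\ \text{ with Opening II}.$$

*Proof* See the Appendix. □

**Theorem 3.2** *For all $b$ below an absolute constant, Algorithm 2 is valid. For each $\sigma_0>0$, it has $\Delta(F)\le\{1+o(1)\}b^{-1/2}\ell^5$ uniformly over $F$ on $[0,1]$ with $\sigma\ge\sigma_0$.*

*Proof* See the Appendix. □

**Theorem 3.3** *Let $F$ be a nondegenerate distribution on $[0,1]$ and let $0<\varepsilon<1$. Every family of valid procedures, indexed by $b$, satisfies*

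$$\Delta_\varepsilon(F)\ge\{\nu(F)/2-o(1)\}\ell.$$

*Proof* See the Appendix. □

**Theorem 3.4** *If the procedures in Theorem 3.3 are also unbiased, then $\Delta_\varepsilon(F)\ge\{3\nu(F)/2-o(1)\}\ell$.*

*Proof* See the Appendix. □

**Theorem 3.5** *If the procedures in Theorem 3.3 have $T=\bar X_N$, and $\nu(F)>0$, then $\Delta_\varepsilon(F)\ge b^{-1/2+o(1)}$.*

*Proof* See the Appendix. □

Since $\nu$ is continuous, the upper and lower bounds match when $b\to0$ and then $\varepsilon\to0$.

Very weak dependence already forces Theorem 3.3. Its proof needs validity only for laws in $\mathcal M$ whose likelihood ratio to an iid law lies within $1\pm b^{1/4}$. The lower bounds also persist if the error is allowed to be $b+o(b^2\ell)$, since this changes $n^\star$ by $o(\ell)$. They do not cover the weaker requirement $b+o(b)$.

### 3.3 Origin of the constants

The following account is heuristic. When $k$ claims remain, fluctuations of the budget force a relative change of about $\sqrt{\nu/k}$ in the weights. This wastes about $\nu/k$ observations per step. The coin toss avoids the loss once $k$ is below roughly $\sqrt{n^\star}$, and summing over larger $k$ gives $(\nu/2)\log n^\star$.

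An unbiased procedure must also weight the $t$th claim before it has learned the variance. This wastes a further $\nu/t$ per step, or $\nu\log n^\star$ in total. Opening I avoids that loss by choosing the early weights retrospectively.

## 4 Examples

The coefficient $\nu$ does not depend on the monetary unit. The gamma and Pareto distributions below are those simulated in [8]; their entries are limits as the policy limit increases.

| Distribution | $\kappa$ | $\gamma^2$ | $\nu/2$ | $3\nu/2$ |
|---|---|---|---|---|
| Uniform | $9/5$ | $0$ | $2/5$ | $6/5$ |
| Gamma, shape 3 | $5$ | $4/3$ | $4/3$ | $4$ |
| Type-II Pareto, shape 7 | $195/7$ | $80/7$ | $54/7$ | $162/7$ |

A fixed benefit that is either paid or not paid has $\nu=0$. On two given points, the conditional mean determines the conditional distribution, and the logarithmic term disappears.

## 5 Concluding remarks

For bounded claims, an exact error guarantee under changing volatility costs nothing to first order on iid data. We have found its second-order cost, with the exact constant for arbitrary and for unbiased estimators and the exact exponent for the sample mean. The algorithms are designed to show attainability, and their proofs require extremely small $b$. Tuning them for practical levels remains to be done, as does finding the exact order for the sample mean.

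## Appendix

### Preliminaries

Throughout, $b$ is small, $\xi_t=X_t-\mu$, $\Sigma_t=\Sigma_t(\mu)$ and $W_t=\sum_{i\le t}Z_i$. We use the following conventions.

- $O_k(x)$ denotes a variable whose $L^k$ norm is $O(x)$.
- $\tilde O(x)$ means $O(\ell^cx)$ for some constant $c$.
- An event is *negligible* if its probability is $O(b^k)$ for every $k$.
- $V\prec x$ means that $|V|\le\ell^cx$ outside a negligible event, for some constant $c$.

Wherever we discard a negligible event, the integrand has $L^2$ norm bounded by a power of $1/b$. Constants are absolute in statements about all of $\mathcal M$. In statements about iid claims, they may depend on a lower bound for $\sigma$.

We use the Azuma–Hoeffding inequality [1] in the following form. If a martingale $K_t$ starts at zero and its increments are bounded in absolute value by predictable $a_t$, then

$$\mathbb P\Big(\max_t|K_t|\ge y,\ \sum_ta_t^2\le x^2\Big)\le2e^{-y^2/(2x^2)}.\tag{4}$$

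This follows from the supermartingale $\exp(\theta K_t-\theta^2\sum_{i\le t}a_i^2/2)$.

Under every law in $\mathcal M$, it gives $|\Sigma_t|\le\ell\sqrt t$ for all $t\le H$ outside a negligible event. Also, the mean of a fixed block of $t$ claims has mean squared error at most $1/(4t)$, and $|S_t^2-S_{t-1}^2|\le1/t$.

### Proof of Theorem 3.1

For iid claims, put $a=b/\sigma^2$ and

$$\Delta_0=a^{-2}\sigma^{-2}\mathsf E[\mathcal E(\mu)^2]-2a^{-1}\mathsf E(1-r_0)+3M.$$

**Lemma A.1** *For either opening, under every law in $\mathcal M$:*

*(a) $\mathsf E(C_0)-\mathsf E[\mathcal E(\mu)^2]=O(b^2\lambda^4)$.*

*(b) $r_0=1+o(1)$ surely, and $C_0=o(b)$ outside a negligible event.*

*For iid claims with $\sigma\ge\sigma_0$:*

*(c) $\|C_0-b(1-r_0)\|_2=o(b^{3/2})$.*

*(d) $\Delta_0=o(\ell)$ for Opening I, and $\Delta_0\le\nu\ell+o(\ell)$ for Opening II.*

*Proof* (a) We have $u_t\le b\lambda$ and $|\beta_t|\le b\lambda^2$. For Opening II, $C_0=V(A)$ with $V(x)=\sum\omega_t(x)^2(X_t-x)^2$, and $\mathsf E[V(\mu)]=\mathsf E[\mathcal E(\mu)^2]$.

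The terms of $V$ with $t\le2M$ form a polynomial whose second derivative is $O(Mb^2\lambda^4)$ on $[0,1]$. Given the first two blocks, $A-\mu$ has mean zero and second moment at most $1/(4M)$. The remaining terms change by $-u_{3M}^2M(A-\mu)^2$ when $A$ replaces $\mu$. Taylor's theorem gives (a).

For Opening I, the same argument applies to the first sum in (3). Given the first block, $\Sigma_t(\tilde A)\Sigma_t(A)$ has mean $\Sigma_t^2$. Now take expectations in

$$u_{q+1}^2\Sigma_q^2=\sum_{t\le q}\{(u_{t+1}^2-u_t^2)\Sigma_t^2+u_t^2(\xi_t^2+2\Sigma_{t-1}\xi_t)\}.$$

(b) With $\beta_t=0$ for Opening I, differentiating $\mathcal E$ gives

$$1-r_0=\sum_{t\le3M}\{\omega_t(\mu)+\beta_t\xi_t\}=O(Mb\lambda^2)=o(1).\tag{5}$$

The sums of squares in $C_0$ are $O(Mb^2\lambda^4)=o(b)$. Since $|u_{t+1}^2-u_t^2|\le2b^2\lambda^3/t$, the second sum in (3) is $O(b^2\lambda^3\ell^2q)=o(b)$ outside a negligible event.

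(c) Sample moments of $t$ bounded iid variables have errors $O_k(t^{-1/2})$ for every $k$. Hence $d_t:=u_t^2-a^2=O_k(b^2\lambda^2t^{-1/2})$, and $\omega_t(x)-a=O_k(b\lambda^2t^{-1/2})$ for $x\in\{\mu,A\}$. It follows that $b(1-r_0)$ and the sum of squares in $C_0$ both equal $3Mab+O_2(b^2\lambda^4\sqrt M)$. This error is $o(b^{3/2})$.

For the second sum in (3), expand

$$\Sigma_t(\tilde A)\Sigma_t(A)=\Sigma_t^2-t\Sigma_t(\tilde A+A-2\mu)+t^2(\tilde A-\mu)(A-\mu).$$

For $\Pi_t=\Sigma_t^2$, $t\Sigma_t$ and $t^2$, summation by parts gives

$$\sum_{t\le q}(d_{t+1}-d_t)\Pi_t=d_{q+1}\Pi_q-\sum_{t\le q}d_t(\Pi_t-\Pi_{t-1}).$$

The three increments are $2\Sigma_{t-1}\xi_t+\xi_t^2$, $t\xi_t+\Sigma_{t-1}$ and $2t-1$. Use martingale orthogonality for the terms linear in $\xi_t$, and the triangle inequality for the others. The resulting $L^2$ norms are $O(b^2\lambda^2q^j)$ with $j=\frac12,1,\frac32$, respectively. The errors of $\tilde A$ and $A$ are $O_2(M^{-1/2})$, and they are independent of each other and of the first block. The second sum is therefore $O_2(b^2\lambda^2\sqrt q)$, which proves (c).

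(d) For $1\le t\le M$ and $j=1,2$,

$$(u_{t+1}/a)^j=1-\frac jt\sum_{i\le t}(Z_i^2-1)+O_2(\lambda^j/t),\qquad\frac{\sigma^2k_t}{v_t^3}=\frac\gamma\sigma+O_4(\lambda^2t^{-1/2}).\tag{6}$$

To see this, use Taylor's theorem where $S_t^2\ge\sigma^2/2$. Elsewhere use $v_t\ge1/\lambda$ and $|S_t^2-\sigma^2|\ge\sigma^2/2$.

For Opening II, (5) gives $\Delta_0=\mathsf E\sum(\omega_t(\mu)/a-1)^2$. By (6),

$$\omega_{t+1}(\mu)/a-1=-t^{-1}\sum_{i\le t}\eta_i+O_2(\lambda^2/t),\qquad1\le t<M.$$

The other terms contribute $O(\lambda^4)$. Thus $\Delta_0\le\nu\log M+O(\lambda^4)$.

For Opening I,

$$\Delta_0=\mathsf E\sum_{t\le3M}(\omega_t/a-1)^2+a^{-2}\mathsf E[d_{q+1}(W_q^2-q)].$$

The first term is $O(\lambda^2\log(M/q))=O(\lambda^3)$. The second is $O(\lambda^2)$ by (6), because $\mathsf E[q^{-1}\sum_{i\le q}(Z_i^2-1)(W_q^2-q)]=\kappa-1$. □

**Validity.** Write $y=B/(br)$. In Step 2 we have $2b\le w\le2b\lambda$ and $w/r\le2\lambda p=o(1)$. The toss increases $r$ by at most $\rho/p=o(1)$. Hence $r\ge0$ throughout, and $N\le2/b$.

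Let $w_t$ be the weight of $X_t$. In Step 2, let $r_t$ and $y_t$ be the values just after the update, and let $y_{t-1}$ be the value just before it. Then

$$y_t-y_{t-1}=-\frac{w_t}{r_t}y_{t-1}e_t,\qquad e_t=\frac{(X_t-A)^2}{v}-\frac{k_M(X_t-A)}{v^2y_{t-1}}-1.\tag{7}$$

These increments are $O(\lambda^2p)=o(1)$, and a successful toss leaves $y$ unchanged. Let $r_*$ and $B_*$ be the values on leaving Step 2. Lemma A.1(b) shows that $br_*/3\le B_*\le2br_*$ outside a negligible event.

Put $\tilde B=B+hr(\mu-A)$. Since $|h|\le b\lambda$, outside a negligible event

$$br_*/4\le\tilde B_*\le3br_*.\tag{8}$$

Initially $\mathsf E(\tilde B)=\mathsf E(B)$, because the first two blocks determine $hr_0$. An observation in Step 2 changes $\tilde B$ by $-w_t^2(X_t-A)^2+hw_t\xi_t$. The toss preserves its conditional mean.

Let $\zeta=(1-I/p)r(A-\mu)$ be the error introduced at the toss, with $\zeta=0$ if there is no toss. Then $\mathsf E(\zeta^2)\le\rho^2/(4pM)\le b^2\sqrt\ell/4$, and

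$$T-\mu=\mathcal E(\mu)+\sum_{3M<t\le N}w_t\xi_t+\zeta.$$

Taken in chronological order, the terms after the first are martingale differences. For Opening II the first term also has mean zero, so $T$ is unbiased. Orthogonality and the evolution of $\tilde B$ give

$$\begin{aligned}b-\mathsf E(T-\mu)^2={}&b^2\sqrt\ell+\mathsf E[C_0-\mathcal E(\mu)^2]-\mathsf E(\zeta^2)\\&+\mathsf E\Big[(A-\mu)^2\sum_{\text{Step 2}}w_t^2\Big]+\mathsf E\Big[\tilde B_*-\sum_{\text{Step 3}}w_t^2\xi_t^2\Big].\end{aligned}\tag{9}$$

The Step 3 sum has mean at most $b\,\mathsf E(r_*)/4$. By (8) and Lemma A.1(a), the right-hand side of (9) is nonnegative for small $b$. This proves validity.

**Sample size.** Let the claims be iid. Let $y_0$ be the initial value of $y$, and put

$$\epsilon_0=|v-\sigma^2|+|A-\mu|+|k_M-\gamma\sigma^3|.$$

Then $\mathsf E(\epsilon_0^2)=O(1/M)$, and $\mathsf E(y_0-1)^2=o(b)$ by Lemma A.1(c). Discarding a negligible set of openings, assume that $\epsilon_0\le b^{1/3}$ and $y_0=1+o(1)$. In Step 2 we now have $w_t\asymp b$ and $e_t=\eta_t+O(\epsilon_0+|y_{t-1}-1|)$. The conditional mean of $e_t$ is $O(\epsilon_0)$.

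Compare sums with integrals in $r$, separately before and after the toss. This gives $\sum(w_t/r_t)^2=O(p)$ and $\sum w_t/r_t=O(\ell)$. Since sampling continues after the toss with probability $p$, it also gives

$$\mathsf E\sum_{\text{Step 2}}w_t/r_t\le\{1+o(1)\}\log(1/\rho)+O(p\ell)=\{1/2+o(1)\}\ell.\tag{10}$$

Write $y_t=y_0+K_t+\Lambda_t$ for the Doob decomposition of (7), with $K_t$ the martingale part. Then $\Lambda_t=O(\epsilon_0\ell)$, and $\Lambda_t=O(\epsilon_0\log(2/r_t))$ before the toss. By (4), $\max|K_t|\le1/\ell$ outside a negligible event.

Outside that event, $y_t=1+o(1)$ and $w_t=a\{1+o(1)\}$ uniformly in Step 2. The loop then ends only after the toss, with $r_*\le Ib/p$. Hence $\mathsf E(r_*)=O(b)$, and (9) gives $\mathsf E(T-\mu)^2=b+o(b^2\ell)$. Since $\mathsf E\sum_{t>3M}w_t=\mathsf E(r_0)$, expanding squares yields

$$\Delta(F)=\Delta_0+\mathsf E\sum_{3M<t\le N}(w_t/a-1)^2+o(\ell).\tag{11}$$

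Step 3 contributes $O(1)$ to this sum, because its weights lie in $[0,a]$. In Step 2,

$$w_t/a-1=K_{t-1}+\{\Lambda_{t-1}+y_0-1+O(\epsilon_0)\}.$$

Since $\int_0^2\log^2(2/r)\,dr<\infty$ and $\ell^2\rho/p=o(1)$, the squares of the terms in braces have expected sum $O(b^{-1})\mathsf E[\epsilon_0^2+(y_0-1)^2]=O(\sqrt\ell)$.

Finally, the nonnegative process $rK^2$ starts at zero, and the toss preserves its conditional mean. An observation changes it by $-w_tK_{t-1}^2+r_t(K_t^2-K_{t-1}^2)$, where $r_t$ is predictable. Therefore

$$\mathsf E\sum w_tK_{t-1}^2\le\mathsf E\sum r_t(K_t-K_{t-1})^2\le a\{\nu+o(1)\}\,\mathsf E\sum w_t/r_t+o(b).$$

By (10), $\mathsf E\sum K_{t-1}^2\le\{\nu/2+o(1)\}\ell$. The triangle inequality in $L^2$, (11) and Lemma A.1(d) complete the proof.

### Proof of Theorem 3.2

Put $K=b^{-1/2}\ell^5$. We have $1/(b\ell)\le f_t\le1/(2b)$, $|f_t-f_{t-1}|\le1/(bt)$ and $\tau\le1/b$. Under every law in $\mathcal M$,

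$$\mathsf E(\bar X_N-\mu)^2\le b^4+\mathsf E(\Sigma_\tau^2/f_\tau^2),\qquad\Sigma_\tau^2=\tau S_\tau^2+\Sigma_\tau^2/\tau+\Pi_\tau,$$

where $\Pi_t=\Sigma_t^2-\sum_{i\le t}\xi_i^2$ is a martingale with $\Pi_1=0$. We bound the three contributions in turn.

If $\tau>f_\tau$, then $\tau-1<f_{\tau-1}\le f_\tau+\ell$. Thus $\tau\le f_\tau+\ell+1$ always. Since $S_\tau^2\le b(f_\tau-K)$, we get $\tau S_\tau^2/f_\tau^2\le b-b^2K$.

The term $\Sigma_\tau^2/\tau$ contributes $O(b^2\ell^4)$.

There is no alarm before $\tau$, so $|f_\tau^{-2}-f_j^{-2}|\le4b^2\ell^4/\sqrt j$ for $j<\tau$. The increment $\Pi_{\tau\wedge2j}-\Pi_{\tau\wedge j}$ vanishes unless $j<\tau$. It is orthogonal to $f_j^{-2}$ and has $L^1$ norm at most $2j$. Summing over $j=1,2,4,\dots$ gives $\mathsf E(\Pi_\tau/f_\tau^2)=O(b^{3/2}\ell^4)=o(b^2K)$. Validity follows.

For iid claims, $|S_t^2-\sigma^2|\le\ell/(2\sqrt t)$ for all $t\le1/b$ outside a negligible event. In that case there is no alarm, and $N\le n^\star+K+O(b^{-1/2}\ell^{3/2})$.

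### Preliminaries for the lower bounds

Let $F_{\mu,s}(dx)\propto e^{\theta x+sx^2}F(dx)$, with $\theta$ chosen to make the mean equal to $\mu$. Give $\mu$ and $s$ independent squared-cosine densities on short intervals centered at $\mu(F)$ and $0$. These densities vanish at the endpoints and have finite Fisher information. Take the intervals so short that $|dF_{\mu,s}/dF-1|\le\varepsilon$. Constants may now depend on this prior.

We write $\mathsf E_{\mu,s}$ for expectation under iid $F_{\mu,s}$, and $\mathsf E$ for its prior average. Put

$$n=\sigma^2/b,\qquad\bar\nu=\mathsf E(\nu),\qquad\bar\Delta=\mathsf E(N-n)\le\Delta_\varepsilon(F).$$

By shortening the intervals, we can make $\bar\nu$ arbitrarily close to $\nu(F)$.

We first modify the procedure. Clip $T$ to $[0,1]$, and if $N>H$, stop at $H$ and report $\bar X_H$. This does not increase $N$, and the mean squared error is at most $b+b^4$ throughout $\mathcal M$. From now on $(N,T)$ denotes the modified procedure, while $\bar\Delta$ refers to the original one. Put

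$$Y=\sigma(T-\mu)/b,\qquad Q=Y-W_N,\qquad d=n+1-\mathsf E_{\mu,s}(Y^2)\ge0.$$

A prime denotes $\sigma\,\partial/\partial\mu$, with $s$ and the data fixed. The score of one claim for this derivative is $Z_t$, and $\sigma'=\gamma\sigma/2$. Hence

$$n'=\gamma n,\qquad W_t'=-t-\gamma W_t/2,\qquad Q'=N-n+\gamma W_N+\gamma Q/2.\tag{12}$$

By (2), the bounded variable $\eta_t'$ has mean zero.

Let $V$ be determined at a bounded stopping time $R$, with $V$ and $V'$ bounded for fixed $b$. Then $(\mathsf E_{\mu,s}V)'=\mathsf E_{\mu,s}(V'+W_RV)$. Integration by parts against the prior and the Cauchy–Schwarz inequality give

$$\mathsf E(V'+W_RV)=O(\|V\|_2).\tag{13}$$

Choose $c_0>0$ with $\sigma^2\ge4c_0$ on the support of the prior. Set

$$t_0=\lceil c_0/b\rceil,\qquad\hat n=\lceil\max(S_{t_0}^2,4c_0)/b\rceil.$$

Then $\hat n\asymp1/b$, $\|\hat n-n\|_2=O(b^{-1/2})$ and $\hat n-n\prec b^{-1/2}$.

**Lemma A.2** *Suppose that $\bar\Delta\le D$, where $1\le D\le b^{-1/2}$.*

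*(a) $\mathsf E(Q^2)+\mathsf E(d)=O(D)$ and $\mathsf E(Q^2)\le\bar\Delta+O(\sqrt D)$.*

*(b) $J:=\mathsf E[(N-\hat n)^2/(N+\hat n)]=\tilde O(D)$. In particular, $\mathbb P(N\le2t_0)=\tilde O(bD)$.*

*(c) Let $c_t$ be a function of $\mu,s,X_1,\dots,X_{t-1}$ that is smooth in $\mu$, with $c_t$ and $c_t'$ bounded by a power of $1/b$. Suppose that $\sum_{t\le H}c_t^2\prec x^2$, where $b\le x\le1$. Then $L=\sum_{t\le N}c_t\eta_t$ satisfies*

$$\mathsf E(W_NQL)=-\mathsf E(NL)-\mathsf E(QL')+\tilde O(xD),\tag{14}$$

$$\mathsf E(NL)+2\mathsf E(QL')=\mathsf E\Big(\nu\sum_{t\le N}c_t\Big)+\tilde O(xD).\tag{15}$$

*Proof* (a) Taking $V=Q$ in (13) gives $\mathsf E(W_NQ)=-\mathsf E(N-n)+O(\|Q\|_2)$. Expand $Y^2=(W_N+Q)^2$ and use $\mathsf E(W_N^2)=\mathsf E(N)$ to obtain

$$\mathsf E(Q^2)+\mathsf E(d)=\mathsf E(N-n)+1+O(\|Q\|_2).$$

Both assertions follow.

(b) Let $U=(N-\hat n)/(N+\hat n)$. Then $U'=0$, $|U|\le1$ and $\|U\|_2=O(\sqrt{bJ})$. Apply (13) with $V=UQ$ and $R=N\vee t_0$. By (12), $\mathsf E(UQ')=J+O(\sqrt J)$. Since $W_R\prec\sqrt{N+\hat n}$, we have $|\mathsf E(W_RUQ)|\le\tilde O(\sqrt{JD})+o(1)$. Thus $J\le\tilde O(\sqrt{JD}+\sqrt D)$, which proves (b).

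(c) By (4), all partial sums of $\sum_{t\le H}c_t\eta_t$ are $\prec x$. Taking $V=QL$ in (13) gives (14), because $\mathsf E_{\mu,s}(L)=\mathsf E_{\mu,s}(W_NL)=0$.

Let $x_*=\ell^cx$ with $c$ large. Stop the sum $\sum_{t\le H}c_t\eta_t$ just before the first step that could take it outside $[-x_*,x_*]$, and call the result $\tilde L$. The event of stopping early is negligible.

By (2), each of $1\pm\tilde L/x_*$ is the density, relative to iid $F_{\mu,s}$, of a law in $\mathcal M$ with conditional mean $\mu$. Under both laws $Y^2$ has mean at most $n+1$. Hence

$$|\mathsf E_{\mu,s}(Y^2\tilde L)|\le x_*d.\tag{16}$$

Since $Y$ is determined at time $N$, optional stopping gives $\mathsf E(Y^2L)=\tilde O(xD)$. Also $\mathsf E(Q^2L)=\tilde O(xD)$.

The martingale $W_t^2-t$ has increments $(2W_{t-1}+\gamma)Z_t+\eta_t$. Therefore $\mathsf E(W_N^2L)=\mathsf E(NL)+\mathsf E(\nu\sum_{t\le N}c_t)$. Expanding $Y^2$ and using (14) gives (15). □

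### Proof of Theorem 3.3

We may assume that $\bar\Delta\le D=(2\bar\nu+1)\ell$. Put $R=N\wedge2\hat n$. On $\{N>2\hat n\}$ we have $(N-\hat n)/(N+\hat n)>1/3$. Lemma A.2(b) therefore gives

$$\mathsf E(N-R)=\tilde O(1),\qquad\mathsf E(R-\hat n)^2=\tilde O(b^{-1}),\qquad\mathsf E|N-\hat n|=\tilde O(b^{-1/2}).\tag{17}$$

Fix $0<\delta<1/8$ and define

$$g_t=(\hat n-t)^{-1}\ \text{ if }b^{-1/2-\delta}\le\hat n-t\le b^{-1+\delta},\qquad g_t=0\ \text{ otherwise}.$$

These weights vanish for $t\le t_0$, so they are predictable. They satisfy $g_t'=0$ and $\sum g_t^2=O(b^{1/2+\delta})$. Their sum is the constant $\Gamma=(1/2-2\delta)\ell+O(1)$.

**Step 1: two perturbations.** With $\phi_t=W_{t-1}^2/(t-1)$, put

$$L_0=\sum_{t\le N}g_t\eta_t,\qquad L_1=\sum_{t\le N}g_t\phi_t\eta_t,\qquad\Phi=\sum_{t\le N}g_tW_{t-1}\eta_t.$$

Lemma A.2(c) applies to $L_0$ and $L_1$ with $x=b^{1/4+\delta/2}$.

In both cases the right-hand side of (15) is $\bar\nu\Gamma+o(\ell)$. Indeed, by (17), the restriction $t\le N$ removes a nonzero term only with probability $\tilde O(b^\delta)$. Moreover, for each integer $k\in[b^{-1/2-\delta},b^{-1+\delta}]$, the time $\hat n-k-1$ is a stopping time. It equals $n\{1+o(1)\}$ outside a negligible event. Wald's second identity thus gives $\mathsf E_{\mu,s}(\phi_{\hat n-k})=1+o(1)$, uniformly in $k$, $\mu$ and $s$.

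By (12), $\phi_t'=-2W_{t-1}-\gamma\phi_t$. Hence $L_0'\prec x$ and $L_1'+2\Phi\prec x$. Now (15) becomes

$$\mathsf E(NL_0)=\bar\nu\Gamma+o(\ell),\qquad\mathsf E(NL_1)-4\mathsf E(Q\Phi)=\bar\nu\Gamma+o(\ell).\tag{18}$$

**Step 2: the sample size responds equally to both.** We claim that $\mathsf E[N(L_1-L_0)]=o(1)$. We have $\mathsf E(\hat nL_i)=0$, and $\mathsf E[(N-R)L_i]=o(1)$ by (17). So we may replace $N$ by $R-\hat n$. Put

$$V_0=\sum_{t\le R}\frac{g_t\eta_t}{t-1}(2W_{t-1}-W_R),\qquad\Xi_j=\sum_{t\le j}\frac{g_t\eta_t}{t-1}\{(W_j-W_{t-1})^2-(j-t+1)\}.$$

Let $V_1$ be $V_0$ with $\eta_t$ replaced by $\eta_t'-\gamma\eta_t/2$. Split off the factor $W_R$ and apply (4) to get $V_0,V_1\prec b^{3/4}$. By (12),

$$V_0'+W_RV_0=L_1-L_0-\Xi_R+V_1.\tag{19}$$

To bound $\Xi_j$, fix $j\le2\hat n$, condition on the parameters and the first $t_0$ claims, and read the sum backwards in time. Given $X_{t+1},\dots,X_j$, its $t$th term has mean $\nu g_t/(t-1)$. These means sum to $O(b\ell)$. The term is bounded by

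$$O(b)\,g_t\{(W_j-W_t)^2+j-t+1\}\prec b(1+g_t|j-\hat n|).$$

At most $b^{-1+\delta}$ terms are nonzero. Inequality (4) and a union bound over $j$ give

$$\Xi_R\prec b^{1/2+\delta/2}+b^{5/4}|R-\hat n|.$$

Apply (13) with $V=(R-\hat n)V_0$. By (17), each of $\|V\|_2$, $\mathsf E|(R-\hat n)V_1|$ and $\mathsf E|(R-\hat n)\Xi_R|$ is $o(1)$. Thus (19) proves the claim. Subtracting the equations in (18) gives $\mathsf E(Q\Phi)=o(\ell)$.

**Step 3: conclusion.** Let $\Psi=\sum_{t\le N}Z_t\sum_{i<t}g_i\eta_i$. Then

$$W_NL_0=\Psi+\Phi+\sum_{t\le N}g_t\eta_tZ_t,$$

and the last sum is $O_2(x)$ by (2). From (14), (18) and Step 2,

$$\mathsf E(Q\Psi)=-\bar\nu\Gamma+o(\ell).\tag{20}$$

Next, $\mathsf E(\Psi^2)=\mathsf E\sum_{t\le N}(\sum_{i<t}g_i\eta_i)^2$. The terms with $t\le\hat n$ contribute at most $\mathsf E[\nu\sum_ig_i^2(\hat n-i)]=\bar\nu\Gamma$. By (17), the others contribute $\tilde O(b^{1/2+\delta}b^{-1/2})=o(1)$. Hence

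$$\mathsf E(Q^2)\ge-2\mathsf E(Q\Psi)-\mathsf E(\Psi^2)\ge\bar\nu\Gamma-o(\ell).$$

Lemma A.2(a) gives $\bar\Delta\ge\bar\nu(1/2-2\delta)\ell-o(\ell)$. Let $\delta\to0$ and shrink the prior.

For the remark after Theorem 3.5, use the densities $1\pm b^{1/4}\tilde L/x_*$ in (16). The error in (15) becomes $\tilde O(b^{\delta/2})$, which is still $o(1)$.

### Proof of Theorem 3.4

Keep the notation and the assumption $\bar\Delta\le(2\bar\nu+1)\ell$ of the preceding proof. Let $(N^\circ,T^\circ)$ be the original unbiased procedure, and put $Y^\circ=\sigma(T^\circ-\mu)/b$.

**Effect of the modification.** Markov's inequality gives $\mathbb P(N^\circ>H)=O(b^3)$. On the complementary event,

$$(T^\circ-\mu)^2-(T-\mu)^2\ge2\min(\mu,1-\mu)\,|T^\circ-T|.$$

The integral of the left-hand side over that event is at most $b+b^4-\mathsf E(T-\mu)^2=O(b^2\ell)$, by Lemma A.2(a). Both $Y$ and $Y^\circ$ have $L^2$ norm $O(b^{-1/2})$ at every $(\mu,s)$. It follows that

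$$\mathsf E|Y^\circ-Y|=O(b\ell),\qquad\mathsf E\big[(\mathsf E_{\mu,s}|Y^\circ-Y|)^2\big]=O(b^{1/2}\ell).\tag{21}$$

**A consequence of unbiasedness.** Put $h_t=\sigma^{-2}\mathsf E_{\mu,s}(Y^\circ Z_t)=b^{-1}\sigma^{-2}\mathsf E_{\mu,s}(T^\circ\xi_t)$. We claim that

$$\partial_sh_t=\mathsf E_{\mu,s}\Big(Y^\circ Z_t\sum_{i<t}\eta_i\Big).\tag{22}$$

Let $G$ and $G_0$ be members of the family with the same mean $\mu$. Let $\xi G$ denote the signed measure $(x-\mu)G(dx)$, and put $\varsigma=\sigma_G^{-2}\xi G-\sigma_{G_0}^{-2}\xi G_0$. Then $T^\circ$, averaged over the randomization, integrates to zero against both

$$G^{t-1}\times\xi G\times(G^\infty-G_0^\infty)\qquad\text{and}\qquad G^{t-1}\times\varsigma\times G_0^\infty.$$

For the first measure, draw $t$ claims from $G$. Continue with $G$ with probability $\chi(X_t)$, and with $G_0$ otherwise. This law is in $\mathcal M$ with mean $\mu$. Subtracting the case $\chi\equiv\mu$ from the case $\chi(x)=x$ gives the assertion.

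For the second measure, note that $\varsigma$ has zero mass, zero first moment and a bounded density relative to $G_0$. Adding a small multiple of it to $G_0$ gives another distribution with mean $\mu$, and unbiasedness applies again.

Consequently, the value of $h_t$ at $G$ equals $b^{-1}\sigma_{G_0}^{-2}\int T^\circ\xi_t\,d(G^{t-1}\times G_0^\infty)$. The score for $s$ at fixed $\mu$ is a monic quadratic orthogonal to $1$ and $x$, so it equals $\sigma^2\eta$. Differentiating at $G=G_0$ proves (22). The same score gives $\partial_s\sigma^{-2}=-\nu$.

**A second component of $Q$.** Put

$$\psi_t=t^{-1}\sum_{i<t}\eta_i,\qquad\Psi_0=\sum_{t\le N\wedge t_0}\psi_tZ_t.$$

Then $\mathsf E(\Psi_0^2)\le\bar\nu\ell+O(1)$. Also $\mathsf E(\Psi\Psi_0)=0$, because the two sums involve disjoint times. Since $\mathsf E(\psi_t)=0$, $\psi_t\prec t^{-1/2}$ and $\mathbb P(N<t_0)=\tilde O(b)$,

$$\mathsf E(W_N\Psi_0)=-\mathsf E\sum_{N<t\le t_0}\psi_t=o(1).$$

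We have $\sum_{t\le t_0}\psi_tZ_t\prec1$. Optional stopping, (21) and (22) therefore give

$$\mathsf E(Y\Psi_0)=\sum_{t\le t_0}t^{-1}\mathsf E(\partial_sh_t)+o(1).$$

Write $h_t=\sigma^{-2}(1+\alpha_t)$, where

$$\alpha_t=-\mathbb P_{\mu,s}(N<t)+\mathsf E_{\mu,s}(QZ_t)+\mathsf E_{\mu,s}[(Y^\circ-Y)Z_t].$$

By Bessel's inequality, Lemma A.2 and (21), the sum $\sum_{t\le t_0}\alpha_t/t$ has $L^2$ norm $O(\sqrt\ell)$ under the prior. Integrating its contribution by parts in $s$ gives $\mathsf E(Q\Psi_0)=-\bar\nu\ell+O(\sqrt\ell)$. Together with (20), this yields

$$\mathsf E(Q^2)\ge-2\mathsf E[Q(\Psi+\Psi_0)]-\mathsf E(\Psi^2)-\mathsf E(\Psi_0^2)\ge\bar\nu(3/2-2\delta)\ell-o(\ell).$$

Conclude as in Theorem 3.3.

### Proof of Theorem 3.5

Suppose that $\bar\Delta\le D=b^{-1/2+\delta}$ along a sequence $b\to0$, where $0<\delta<1/2$. The modified estimator is still the sample mean, so $Q=-W_N(1-n/N)$. Apply Lemma A.2(c) with $x=1$ and

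$$c_t=\sqrt b\,\cos\Big(\frac{\bar X_{t-1}-\mu}{\sqrt{2b}}\Big)\,\mathbb I(t_0<t\le2t_0).$$

By the central limit theorem, the cosine has $\mathsf E_{\mu,s}$-mean $\exp\{-n/(4t)\}+o(1)$, uniformly in these $t$ and in $(\mu,s)$. Also $\mathbb P(N\le2t_0)=o(1)$. The right-hand side of (15) is therefore at least a positive constant times $b^{-1/2}$.

We now bound the left-hand side. Since $c_t'=O(1)$ and $c_t''=-nc_t/2+O(1)$, inequality (4) gives

$$L\prec1,\qquad L'\prec b^{-1/2},\qquad L''+nL/2\prec b^{-1/2}.$$

All three variables vanish unless $N>t_0$. By Lemma A.2(b), $\mathsf E[(N-n)^2N^{-1}\mathbb I(N>t_0)]=\tilde O(D)$.

Take $V=(1-n/N)L'$ in (13). Then $\|V\|_2=\tilde O(\sqrt D)$, $W_NV=-QL'$ and $V'=(1-n/N)L''+\gamma V-\gamma L'$. Since $\mathsf E_{\mu,s}(L')=0$,

$$2\mathsf E(QL')=-\mathsf E[n(1-n/N)L]+\tilde O(\sqrt D).$$

Finally, $\mathsf E(nL)=0$. The left-hand side of (15) therefore equals

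$$\mathsf E[(N-n)^2L/N]+\tilde O(\sqrt D)=\tilde O(D)=o(b^{-1/2}).$$

This is a contradiction. Hence $\Delta_\varepsilon(F)>b^{-1/2+\delta}$ for every such $\delta$ and all small $b$.

## References

1. Azuma K (1967) Weighted sums of certain dependent random variables. Tohoku Math J 19:357–367
2. Bahadur RR, Savage LJ (1956) The nonexistence of certain statistical procedures in nonparametric problems. Ann Math Stat 27:1115–1122
3. Borisov VZ, Konev VV (1977) Sequential estimation of parameters of discrete processes. Autom Remote Control 38:1475–1480
4. Bray RL (2019) Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917
5. Chow YS, Martinsek AT (1982) Bounded regret of a sequential procedure for estimation of the mean. Ann Stat 10:909–914
6. Fisher LD (1998) Self-designing clinical trials. Stat Med 17:1551–1562
7. Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1:59–79
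8. Hu J, Hong L (2022) A nonparametric sequential learning procedure for estimating the pure premium. Eur Actuar J 12:485–502
9. Konev V, Pergamenshchikov S (1997) On guaranteed estimation of the mean of an autoregressive process. Ann Stat 25:2127–2163
10. Kunsch RJ, Novak E, Rudolf D (2019) Solvable integration problems and optimal sample size selection. J Complex 53:40–67
11. Lueker GS (1998) Average-case analysis of off-line and on-line knapsack problems. J Algorithms 29:277–305
12. Martinez-Taboada D, Ramdas A (2026) Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694
13. Martinsek AT (1983) Second order approximation to the risk of a sequential procedure. Ann Stat 11:827–836
14. Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. Oper Res 63:1026–1043
15. Waudby-Smith I, Ramdas A (2024) Estimating means of bounded random variables by betting. J R Stat Soc B 86:1–27
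16. Woodroofe M (1985) Asymptotic local minimaxity in sequential point estimation. Ann Stat 13:676–688
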